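# A Short Proof of the Lower Complexity Bound for Regularized Convex Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the lower bound of Berg Thomsen and Doikov for minimizing a convex quadratic function on $\mathbb{R}^d$ regularized by a power $p>2$ of the Euclidean norm. It states that every deterministic first-order method making $K\le (d-1)/2$ iterations has worst-case functional residual $\Omega(K^{-2p/(p-2)})$. The proof consists of one orthogonalization procedure, a telescoping sum, and the Cauchy–Schwarz inequality. It uses no Krylov subspaces, polynomial approximation, or uniform convexity, and it never computes the minimizer. A separate short refinement makes the leading constant independent of $p$.

## 1 Introduction

This note concerns the problem

$$
\min_{x\in\mathbb{R}^d}\Big[\,f(x):=\frac12\langle Ax,x\rangle-\langle b,x\rangle+\frac sp\|x\|^p\,\Big], \tag{1}
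$$

where $A=A^\top\succeq0$, $b\in\mathbb{R}^d$, $s>0$ and $p>2$. For $p=3$, solving (1) amounts to one step of the cubically regularized Newton method [12].

The composite Fast Gradient Method with restarts solves (1) at the rate $O(K^{-2p/(p-2)})$, where $K$ counts iterations [11, 13]. Berg Thomsen and Doikov [1] proved that this rate cannot be improved; see also the talk [6]. Their proof adapts a technique of Nemirovski [8] and has four stages:

1. The instances are parametrized so that the solution of the nonlinear optimality equation is known.
2. Successive rotations confine the iterates to Krylov subspaces.
3. The extremal property of Chebyshev polynomials supplies a spectrum and weights that keep these subspaces far from the solution.
4. Uniform convexity converts this distance into a functional residual.

We show that stages 1, 3 and 4 can be replaced by comparing the values of $f$ at two points, and stage 2 by a direct choice of orthonormal vectors.

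**Contributions.**

(i) In Section 2 we give a self-contained proof of the main theorem of [1, 6], with the same range of $K$ and with explicit constants.

> **Theorem.** Fix $p>2$, $s>0$, $L>0$ and $1\le K\le\frac{d-1}{2}$. For every deterministic first-order method, with any starting point, some function of the form (1) with $\lambda_{\max}(A)=L$ satisfies
> $$f(x_K)-f^\star\;\ge\;\frac12\Big[\frac{L}{32\,s^{2/p}K^2}\Big]^{\frac p{p-2}}.$$

(ii) In Section 3 we change one matrix entry and obtain, under the same assumptions, the bound $\frac1{32e^4}\big[L/(s^{2/p}K^2)\big]^{p/(p-2)}$. No numerical factor is raised to the power $p/(p-2)$ here, which matters when $p$ is close to $2$. Section 2 does not depend on this refinement.

**Related work.** The ingredients of the proof are known. Our quadratic is Nesterov's tridiagonal function [10, §2.1.2], in the version with one free end. Carmon, Duchi, Hinder and Sidford [4] use that version to bound gradient norms at points whose last coordinate is zero. Resisting oracles are due to Nemirovski and Yudin [9], and we choose each new direction orthogonal to the past queries as in [3, 14].

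Doikov [5] proved a bound of the same order for regularized functions whose smooth part is not quadratic. His proof chooses signs adversarially, discards the regularizer at the last iterate, and bounds $f^\star$ using a point with coordinates of equal magnitude. We borrow these three devices. The choice of a radius $r$ with $sr^{p-2}$ of order $L/K^2$ is as in [1]. For $p=3$, Carmon and Duchi [2] gave earlier lower bounds, also based on Krylov subspaces and polynomial approximation.

What we add is the observation that these tools, applied to a chain of only $K+1$ vectors, prove the whole theorem. The paper [1] also treats one-step methods, gradient norms, and instances with prescribed $\|x^\star\|$ and $\lambda_{\min}(A)$. We do not revisit those results.

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $f^\star$ is the minimum of $f$. We put $n:=K+1$ and index the coordinates of $\mathbb{R}^n$ by $0,\dots,K$, with standard basis $e_0,\dots,e_K$. The matrix $D\in\mathbb{R}^{n\times n}$ is defined by

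$$Dy=(y_0,\;y_1-y_0,\;\dots,\;y_K-y_{K-1}).$$

It is the identity minus a shift, so $0<\|D\|\le2$.

## 2 Lower Bound for First-Order Methods

### 2.1 Resisting Oracle

We work in the model of [1, 9]. The oracle returns $\mathcal I_f(x):=\{f(x),\nabla f(x)\}$. A deterministic first-order method consists of a point $x_0\in\mathbb{R}^d$ and arbitrary mappings $M_0,M_1,\dots$, which generate

$$x_{k+1}:=M_k\big(\mathcal I_f(x_0),\dots,\mathcal I_f(x_k)\big),\qquad k\ge0 .$$

The mappings may depend on $p,s,L,K$ and $d$. In particular, composite methods, which handle the regularizer exactly, are covered.

Given $\gamma,h>0$ and orthonormal vectors $v_0,\dots,v_K\in\mathbb{R}^d$, define the affine functions

$$\ell_0(x):=\langle v_0,x\rangle-h,\qquad \ell_i(x):=\langle v_i-v_{i-1},x\rangle,\quad 1\le i\le K,$$

and the objective

$$f(x):=\frac\gamma2\sum_{i=0}^K\ell_i(x)^2-\frac{\gamma h^2}2+\frac sp\|x\|^p. \tag{2}$$

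Let $V$ be the matrix with columns $v_0,\dots,v_K$. Then (2) has the form (1), with

$$A=\gamma VD^\top DV^\top\succeq 0,\qquad b=\gamma hv_0,\qquad \lambda_{\max}(A)=\gamma\|D\|^2. \tag{3}$$

We first show that the last direction $v_K$ can be hidden from the method.

**Lemma 1.** *Let $\gamma,h>0$ and $1\le K\le\frac{d-1}2$. For every deterministic first-order method there are orthonormal vectors $v_0,\dots,v_K$ such that its iterates on (2) satisfy*

$$\langle v_K,x_k\rangle=0\quad\text{for }k<K,\qquad\quad \langle v_K,x_K\rangle\le0. \tag{4}$$

*Proof.* Let $f_k$ be the function (2) with the sum restricted to $i\le k$. It involves only $v_0,\dots,v_k$.

For $k=0,\dots,K-1$ in turn, choose a unit vector $v_k$ orthogonal to $v_0,\dots,v_{k-1}$ and to $x_0,\dots,x_k$. Give the method the answer $\mathcal I_{f_k}(x_k)$, and receive $x_{k+1}$. At the end, choose a unit vector $v_K$ orthogonal to $v_0,\dots,v_{K-1}$ and to $x_0,\dots,x_{K-1}$, with the sign for which $\langle v_K,x_K\rangle\le0$. Each vector has to be orthogonal to at most $2K<d$ others, so all these choices are possible, and (4) holds.

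It remains to check that the answers were correct for $f$. If $k<i\le K$, then both $v_{i-1}$ and $v_i$ are orthogonal to $x_k$, so $\ell_i(x_k)=0$. Hence $f-f_k=\frac\gamma2\sum_{i>k}\ell_i^2$ has zero value and zero gradient at $x_k$. Thus $\mathcal I_f(x_k)=\mathcal I_{f_k}(x_k)$ for all $k<K$, and $x_0,\dots,x_K$ are the iterates of the method on $f$. ∎

### 2.2 Bound for the Functional Residual

We now compare the last iterate with a point at which all the squares in (2) vanish.

**Theorem 2.** *Fix $p>2$, $s>0$, $L>0$ and $1\le K\le\frac{d-1}2$. For every deterministic first-order method, some function of the form (1) with $\lambda_{\max}(A)=L$ satisfies*

$$f(x_K)-f^\star\;\ge\;\frac12\Big[\frac{L}{32\,s^{2/p}K^2}\Big]^{\frac p{p-2}}. \tag{5}$$

*Proof.* Apply Lemma 1 with

$$\gamma:=\frac L{\|D\|^2}\ge\frac L4,\qquad h:=\frac r{\sqrt n},\qquad\text{where}\quad r:=\Big(\frac{\gamma}{2sn^2}\Big)^{\frac1{p-2}} .$$

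By (3), $\lambda_{\max}(A)=L$. The sum of the functions $\ell_i$ telescopes:

$$\sum_{i=0}^K\ell_i(x_K)=\langle v_K,x_K\rangle-h\overset{(4)}{\le}-h .$$

By the Cauchy–Schwarz inequality, $\sum_i\ell_i(x_K)^2\ge h^2/n=r^2/n^2$.

On the other hand, the point $\bar x:=h(v_0+\dots+v_K)$ has norm $r$, and $\ell_i(\bar x)=0$ for every $i$. Since the regularizer is nonnegative at $x_K$,

$$
f(x_K)-f^\star\;\ge\;f(x_K)-f(\bar x)\;\ge\;\frac{\gamma r^2}{2n^2}-\frac sp r^p
\;=\;\frac{p-1}p\,sr^p\;=\;\frac{p-1}p\Big[\frac{\gamma}{2s^{2/p}n^2}\Big]^{\frac p{p-2}} .
$$

The inequalities $p>2$, $\gamma\ge L/4$ and $n\le2K$ now give (5). ∎

This completes the proof of the main theorem. For $p=3$ the bound is $\Omega\big(L^3/(s^2K^6)\big)$, and for $p=4$ it is $\Omega\big(L^2/(sK^4)\big)$.

**Remark 3.** The free end of the chain is what keeps the dimension at $2K+1$. The function in [10] also contains the square of the last coordinate, and the argument there uses a chain of length $2K+1$. Hiding such a chain by orthogonalization against $K$ queries would take about $3K$ dimensions. With a free end, all the squares can vanish simultaneously, and a single hidden direction already produces a gap of order $Lr^2/K^2$.

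## 3 A Leading Constant Independent of $p$

The factor $32$ in (5) is raised to a power that grows without bound as $p\to2$. It can be moved outside the bracket at the cost of identifying the minimizer. For this we adjust the last diagonal entry of the tridiagonal matrix so that the coordinates of the minimizer form a geometric progression. This device is known from lower bounds for strongly convex problems [7, 14].

**Theorem 4.** *Under the assumptions of Theorem 2, for every deterministic first-order method, some function of the form (1) with $\lambda_{\max}(A)=L$ satisfies*

$$f(x_K)-f^\star\;\ge\;\frac1{32e^4}\Big[\frac{L}{s^{2/p}K^2}\Big]^{\frac p{p-2}}. \tag{6}$$

*Proof.* Put

$$q:=e^{-2/K},\qquad \delta:=q+q^{-1}-2=4\sinh^2\frac1K\ge\frac4{K^2},\qquad u:=(1,q,\dots,q^K).$$

The matrix $T:=D^\top D+(1-q)e_Ke_K^\top\succeq0$ is tridiagonal, with diagonal $(2,\dots,2,2-q)$ and adjacent entries $-1$. Its absolute row sums are at most $4$, so $\|T\|\le4$. The diagonal of $T+\delta I$ is $(q+q^{-1},\dots,q+q^{-1},q^{-1})$, and hence

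$$(T+\delta I)u=q^{-1}e_0. \tag{7}$$

Apply Lemma 1 with

$$\gamma:=\frac L{\|T\|}\ge\frac L4,\qquad h:=\frac r{q\|u\|},\qquad\text{where}\quad r:=\Big(\frac{\gamma\delta}s\Big)^{\frac1{p-2}}\ge\Big(\frac L{sK^2}\Big)^{\frac1{p-2}} .$$

Let $f$ be the resulting function (2) plus $\frac\gamma2(1-q)\langle v_K,x\rangle^2$. By (4), the added term has zero value and zero gradient at $x_0,\dots,x_{K-1}$, so the iterates $x_0,\dots,x_K$ do not change. The function $f$ has the form (1) with $A=\gamma VTV^\top$, $b=\gamma hv_0$ and $\lambda_{\max}(A)=L$.

The point $x^\star:=rVu/\|u\|$ has norm $r$. Since $sr^{p-2}=\gamma\delta$,

$$\nabla f(x^\star)=(A+\gamma\delta I)x^\star-b=\frac{\gamma r}{\|u\|}V(T+\delta I)u-\gamma hv_0\overset{(7)}{=}0 .$$

Thus $x^\star$ minimizes $f$.

Let $z:=x_K-x^\star$. Expand the quadratic part of $f$ around $x^\star$, and bound the convex regularizer from below by its linearization there. This gives the first inequality in

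$$f(x_K)-f^\star\;\ge\;\frac12\langle Az,z\rangle\;\ge\;\frac\gamma2\|DV^\top z\|^2\;\ge\;\frac\gamma{2n}\langle v_K,z\rangle^2 .$$

The second holds because $T\succeq D^\top D$. The third is Cauchy–Schwarz, as the entries of $DV^\top z$ sum to $\langle v_K,z\rangle$.

By (4) and $\|u\|^2\le n$, we have $\langle v_K,z\rangle\le-rq^K/\|u\|\le-re^{-2}/\sqrt n$. Therefore

$$f(x_K)-f^\star\;\ge\;\frac{\gamma r^2}{2e^4n^2}\;\ge\;\frac{L}{32e^4K^2}\Big(\frac L{sK^2}\Big)^{\frac2{p-2}},$$

which is (6). ∎

**Remark 5.** The computation in [6] yields the leading constant $3^{-p/(p-2)}e^{-16p/\sqrt3}/(p\,2^{p-2})$. The constant in (6) is larger for every $p>2$.

## 4 Conclusions

For deterministic methods and $K\le(d-1)/2$, the lower bound for problem (1) comes from a balance of two terms. A method that misses the last direction of the chain loses an amount of order $Lr^2/K^2$ in the quadratic part, relative to a point of norm $r$. The regularizer at that point costs only $sr^p/p$. Choosing $r$ so that the two terms are comparable gives the exponent $2p/(p-2)$.

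## References

[1] D. Berg Thomsen and N. Doikov. Complexity of minimizing regularized convex quadratic functions. arXiv:2404.17543, version of January 2025. Accepted in *SIAM Journal on Optimization*, 2026.

[2] Y. Carmon and J. C. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. *Advances in Neural Information Processing Systems*, 31, 2018.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020. arXiv:1710.11606.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Mathematical Programming*, 185, 2021. arXiv:1711.00841.

[5] N. Doikov. Lower complexity bounds for minimizing regularized functions. *Optimization Letters*, 2025. arXiv:2202.04545.

[6] N. Doikov. Lower complexity bounds for minimizing regularized quadratic functions. Talk at UCLouvain, June 18, 2026. Joint work with D. Berg Thomsen.

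[7] G. Lan and Y. Zhou. An optimal randomized incremental gradient method. *Mathematical Programming*, 171, 2018.

[8] A. Nemirovski. *Information-Based Complexity of Convex Programming*. Lecture notes, 1995.

[9] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] Yu. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[11] Yu. Nesterov. Inexact basic tensor methods for some classes of convex optimization problems. *Optimization Methods and Software*, 37, 2022.

[12] Yu. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108, 2006.

[13] V. Roulet and A. d'Aspremont. Sharpness, restart and acceleration. *Advances in Neural Information Processing Systems*, 30, 2017.

[14] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, 29, 2016.
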